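# Limits of Good Proofs for $\mathcal{EL}$ and $\mathcal{ELI}$ Entailments in Arbitrary Calculi of Bounded Fan-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proof trees that explain Description Logic entailments can be very large, and optimal ones can be hard to find. Both facts have been established for particular calculi. We ask how much a different calculus could help. We allow every sound inference with at most $k$ premises, and every $\mathcal{ELI}$ concept inclusion, of any size, as an intermediate sentence. An $\mathcal{EL}$ entailment that has a proof with $N$ vertices and binary steps then has one of depth $O(N/k)$ and tree size $k^{O(N/k)}$. We show that both bounds are optimal for all $k$ up to a constant fraction of $N$. For $\mathcal{ELI}$ entailments of size $N$ and fixed $k$, the best proofs have depth $2^{\Theta(N)}$ and tree size $2^{2^{\Theta(N)}}$ in the worst case. Finally, the known PSpace and ExpTime lower bounds for optimizing depth and tree size in the standard $\mathcal{ELI}$ calculus hold for every calculus that polynomially simulates it, provided that the number of premises is at most a small constant fraction of the size of the ontology.

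## 1 Introduction

A consequence of a Description Logic (DL) ontology can be explained by showing a proof, which is usually displayed as a tree. Alrabbaa, Baader, Borgwardt, Koopmann, and Kovtunova [1,2] developed a framework for selecting good proofs. In it, a proof step only has to be sound. A *deriver* specifies which sound steps are available, and a measure such as *depth* or *tree size* rates the resulting proofs. Their upper bounds on the complexity of finding optimal proofs hold for whole classes of derivers, whereas their lower bounds concern two specific ones, ELK for $\mathcal{EL}$ and ELI for $\mathcal{ELI}$.

The known bounds on the proofs themselves are also tied to fixed rules. ELI can require exponential depth [5, Example 6.29], and a deriver for query answers over $\mathcal{EL}$ ontologies can require exponential tree size [4]. In practice, the choice of rules matters. Justification-oriented proofs [8] and forgetting-based proofs [1] use lemmas that come from no fixed calculus. An experimental comparison of three $\mathcal{EL}$ calculi even led to the conjecture that one of them yields proofs whose depth is roughly logarithmic in that of ELK proofs [3].

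In this paper, we therefore optimize over the calculus as well as over the proof. Some restriction is needed, since any entailment follows from its ontology in one sound step. We bound the *fan-in*, i.e., the number of premises per step, and require each intermediate sentence to be an $\mathcal{ELI}$ concept inclusion. These sentences may be arbitrarily large, and the steps need not be instances of any rule.

One might expect this freedom to make all proofs small. It does so for $\mathcal{EL}$ without roles, and also if $\mathcal{ALCI}$ sentences are allowed as lemmas (Section 2.2). We show that it does not for $\mathcal{EL}$ and $\mathcal{ELI}$. Table 1 summarizes the bounds. In particular, in the worst case, no calculus of constant fan-in reduces the depth of ELK proofs by more than a constant factor, so the relationship conjectured in [3] cannot extend to all ontologies. We also show that the PSpace and ExpTime lower bounds of [2] for depth and tree size survive any improvement of ELI that respects a linear bound on the fan-in (Theorem 14).

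**Table 1.** Worst-case quality of the best proof over all sound steps between $\mathcal{ELI}$ sentences. Here $\delta>0$ is an absolute constant.

| Entailments | Sentence size | Fan-in $k$ | Depth | Tree size |
|---|---|---|---|---|
| $\mathcal{EL}$, with an ELK proof of $N$ vertices (Th. 11) | any | $2\le k\le\delta N$ | $\Theta(N/k)$ | $k^{\Theta(N/k)}$ |
| $\mathcal{ELI}$, size $N$ (Th. 12) | any | constant | $2^{\Theta(N)}$ | $2^{2^{\Theta(N)}}$ |
| $\mathcal{ELI}$, size $N$ (Th. 12) | any | $\delta N$ | $2^{\Omega(\sqrt N)}$ | $2^{2^{\Omega(\sqrt N)}}$ |
| $\mathcal{EL}$, size $N$ (Th. 13) | polynomial | constant | $\Omega(N^2/\log N)$, $O(N^2)$ | $2^{\Omega(N^2/\log N)}$, $2^{O(N^2)}$ |

In propositional proof complexity, systems with arbitrary sound steps are called *semantic*. De Rezende et al. [7] recently proved superpolynomial lower bounds for tree-like semantic systems in which the number of possible lines is bounded. We have no such bound. For Frege systems [12], and even for intuitionistic implicational logic [10], tree-like proofs polynomially simulate general ones, because many lemmas can be stored in one formula. Our results show that concept inclusions cannot be used in this way.

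Our main construction is an ontology that executes a recursive program sequentially. The intermediate states of the execution form a chain of interpretations. At any given element, a concept inclusion is therefore false during a single time interval, however large the inclusion is. We combine this with a classical method: cutting a proof tree at separators [14] and answering queries about the cut vertices adversarially [9,13]. The hardness proofs use the idea from [2] of adding an artificially long proof to guarantee that the entailment holds.

## 2 Preliminaries

$\mathcal{ELI}$ concepts are built from concept names and $\top$ using $C\sqcap D$ and $\exists R.C$, where $R$ is a role name $r$ or an inverse $r^-$. $\mathcal{EL}$ concepts have no inverses. Unless stated otherwise, a *sentence* is an inclusion $C\sqsubseteq D$ between $\mathcal{ELI}$ concepts. A *theory* $\mathcal T$ is a finite set of sentences, with the usual semantics [5]. The size $|\cdot|$ counts symbols, with each name counting as one.

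We write $C\sqsubseteq\forall R.D$ for $\exists R^-.C\sqsubseteq D$. A theory is *normal* if its sentences have the forms $K\sqsubseteq A$, $K\sqsubseteq\exists R.K'$, or $K\sqsubseteq\forall R.A$, where $A$ is a concept name and $K,K'$ are conjunctions of concept names.

### 2.1 Proofs

**Definition 1 (Proof, cf. [2]).** A *proof* for $\mathcal T\models\eta$ is a finite acyclic hypergraph whose vertices are labeled by sentences, such that

- there is exactly one sink, and it is labeled by $\eta$;
- each vertex has at most one incoming hyperedge, and the vertices without one, called *leaves*, are labeled by elements of $\mathcal T$;
- for each hyperedge $(S,v)$, the labels of the *premises* $S$ entail the label of $v$.

It is a *$k$-proof* if every hyperedge has at most $k$ premises.

The *depth* of a proof is the length of its longest path. Its *tree size* is the number of vertices of its unraveling into a tree. A $k$-proof of depth $d$ has tree size at most $(k+1)^d$. Even for an $\mathcal{EL}$ theory, we allow proofs to use inverse roles and names that do not occur in the theory.

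### 2.2 Derivers

A *deriver* $\mathfrak D$ assigns to $\mathcal T$ and $\eta$ a hypergraph of sound steps that contains a proof iff $\mathcal T\models\eta$. The proofs that map homomorphically into it are *admissible*. For a measure $\mathfrak m$, the problem $\mathsf{OP}(\mathfrak D,\mathfrak m)$ asks, given an entailment $\mathcal T\models\eta$ and a number $q$, whether some admissible proof has measure at most $q$. A subscript indicates the encoding of $q$. We only need derivers for conclusions $A\sqsubseteq B$ between concept names.

The deriver ELK [1,11] derives inclusions between subconcepts of the input. Its steps have at most two premises, counting sentences of $\mathcal T$. It thus provides 2-proofs with $O(|\mathcal T|^2)$ vertices. The deriver ELI [2,5] saturates a normal theory under the following rules, using conjunctions that have already appeared.

- CR1: derive $K\sqsubseteq A$ if $A$ is a conjunct of $K$.
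- CR2: from $K'\sqsubseteq C$ and $K\sqsubseteq A$ for all conjuncts $A$ of $K'$, derive $K\sqsubseteq C$.
- CR3: from $K\sqsubseteq\exists R.K'$ and $K'\sqsubseteq\forall R^-.A$, derive $K\sqsubseteq A$.
- CR4: from $K\sqsubseteq\exists R.K'$ and $K\sqsubseteq\forall R.A$, derive $K\sqsubseteq\exists R.(K'\sqcap A)$.

The following upper bounds are routine and are proved in the appendix.

**Proposition 2.**

1. *If an entailment has a 2-proof with $N$ vertices and $2\le k\le N$, then it has a $k$-proof of depth $O(N/k)$ and tree size $k^{O(N/k)}$.*
2. *Every entailment with $|\mathcal T|+|\eta|\le N$ has a 2-proof with $2^{O(N)}$ vertices.*
3. *Such an entailment has a 2-proof of depth $O(\log N)$ and tree size $O(N)$ if it contains no roles, or if $\mathcal{ALCI}$ inclusions are admitted as labels.*

## 3 Testing Proofs

If an interpretation violates the conclusion of a sound step, it violates one of the premises. We apply this observation to a family of interpretations that are almost models of the theory.

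Fix a positive multiple $w$ of 64, a number $L\ge1$, and role names $r_1,\dots,r_w$. We consider words over role names, and abbreviate the letter $r_i$ by $i$. The *color* of a word is the sum of its letters modulo $w$, where all other role names count as 0. We write $\preceq$ and $\prec$ for the prefix and proper prefix relations.

Let $W$ be the set of words over $\{1,\dots,w\}$ of length at most $L$. Let $W^+=W\setminus\{\varepsilon\}$ and $[x]=\{z\in W\mid x\preceq z\}$. Note that the words $x1,\dots,xw$ have pairwise different colors.

A *tree interpretation* $\mathcal I$ has a prefix-closed set of words as its domain, and interprets each role name $r$ by all pairs $(y,yr)$ of domain elements. By $\mathcal I|y$ we denote the substructure induced by the words with prefix $y$.

**Definition 3 (Test Family).** A *test family* for $\mathcal T\models\eta$ consists of tree interpretations $\mathcal I_x$ for $x\in W^+$, together with a set of concept names called *keys*, each of which is assigned a color. The following must hold.

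- **T1.** Every $\mathcal I_x$ violates $\eta$.
- **T2.** For each $\alpha\in\mathcal T$, all $x$ with $\mathcal I_x\not\models\alpha$ end in the same letter.
- **T3.** $\mathcal I_x|y$ is a model of $\mathcal T$ for every element $y$ of $\mathcal I_x$ with $y\not\prec x$.
- **T4.** In every $\mathcal I_x$, the instances of a key have the color of that key, and making all keys empty yields a model of $\mathcal T$.

View a concept $C$ as a tree whose nodes carry concept names and whose edges carry roles. Then $u\in C^{\mathcal I}$ iff there is a *match*, i.e., a homomorphism from this tree to $\mathcal I$, that sends the root to $u$.

In a tree interpretation, an $r$-edge of $C$ appends the letter $r$, and an $r^-$-edge removes it. Hence a match is determined by the image of any one node. Moreover, the differences in length and in color between the images of two nodes depend only on $C$. The image of a match is connected, so its shortest word is a prefix of all its other words. We call this word the *top* of the match. For given $C$ and $y$, at most one map can be a match with top $y$, and this map does not depend on the interpretation.

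For a sentence $\psi=C\sqsubseteq D$, let $F(\psi)=\{x\in W^+\mid\mathcal I_x\not\models\psi\}$. Let $F(\psi,y)$ be the set of all $x$ such that $C$ has a match in $\mathcal I_x$ with top $y$ that sends the root outside of $D^{\mathcal I_x}$. Thus $F(\psi)=\bigcup_yF(\psi,y)$.

**Lemma 4.** *Let $\mathcal T\models\psi$.*

1. *If $x\in F(\psi,y)$, then $y\prec x$.*
2. *All $y$ with $F(\psi,y)\ne\emptyset$ have the same color, which we denote by $c(\psi)$.*
3. *If each key determines the length of its instances, then all these $y$ have the same length.*

*Proof.* Let $\psi=C\sqsubseteq D$. A match with top $y$ lies in $\mathcal I_x|y$. If $y\not\prec x$, then this substructure satisfies $\psi$ by T3. The image of the root then satisfies $D$ in $\mathcal I_x|y$, and hence in $\mathcal I_x$. This shows Item 1.

Suppose that $C$ contains no key. Making the keys empty does not change the extension of $C$ and can only shrink that of $D$. By T4 it yields a model of $\psi$, so $F(\psi)=\emptyset$. In this case $c(\psi)$ is arbitrary.

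If some node of $C$ carries a key, then the color of its image is fixed by T4, and this fixes the color of the top. The same argument applies to lengths. ∎

### 3.1 Simple Sentences

A set $J\subseteq W$ *splits* a word $z\in W$ if it contains some, but not all, of the elements of $[z]$.

**Definition 5.** Let $\rho,\sigma\ge1$. A consequence $\psi$ of $\mathcal T$ is *$(\rho,\sigma)$-simple* if every $x\in W$ has at most $\rho$ prefixes $y$ with $F(\psi,y)\neq\emptyset$, and every set $F(\psi,y)$ splits at most $\sigma$ words of each length.

Let $<$ be the lexicographic order on $W$, in which a word precedes its extensions. A test family is *increasing* if the domain of $\mathcal I_x$ and the extensions of all names can only grow as $x$ increases. The next lemma is the reason why the size of the sentences will not matter.

**Lemma 6.** *For an increasing test family, every consequence of $\mathcal T$ is $(L+1,2)$-simple. It is $(1,2)$-simple if each key determines the length of its instances.*

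*Proof.* The bounds on $\rho$ follow from the definition of $W$ and Lemma 4.

Fix $\psi=C\sqsubseteq D$ and $y$ with $F(\psi,y)\neq\emptyset$. This fixes the only possible match, and with it the image $u$ of the root. The set of $x$ for which this map is a match in $\mathcal I_x$ is upward closed. So is the set of $x$ with $u\in D^{\mathcal I_x}$. Their difference $F(\psi,y)$ is therefore an interval.

The sets $[z]$ for words $z$ of a fixed length are disjoint intervals. Among those that $F(\psi,y)$ meets, it contains all but possibly the first and the last. ∎

## 4 Bounds on Depth and Tree Size

We first derive a lower bound from any test family, and then construct test families in $\mathcal{EL}$ and $\mathcal{ELI}$.

### 4.1 The General Case

**Theorem 7.** *Let $\mathcal T\models\eta$ have a test family, and let $k,\rho,\sigma,t$ be positive integers with*
$$k\ge w/8,\qquad \sigma\lfloor 4k/w\rfloor\le w/8,\qquad (w/2)^t>2k\rho\sigma .$$
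*Put $\lambda=\lfloor L/(2t)\rfloor$. Every $k$-proof for $\mathcal T\models\eta$ whose labels are $(\rho,\sigma)$-simple has tree size at least $(w/32)^\lambda$ and depth at least $\lambda/8$.*

We say that a consequence $\psi$ of $\mathcal T$

- *covers* $x$ if $[x]\setminus\{\varepsilon\}\subseteq F(\psi)$, and
- *misses* $x$ if $F(\psi,y)\cap[x]=\emptyset$ for all $y\preceq x$.

A sentence that covers $x$ covers all words in $[x]$. By Lemma 4, a sentence that misses $x\neq\varepsilon$ is true in $\mathcal I_x$, and hence does not cover $x$. The next lemma uses the parameters of Theorem 7.

**Lemma 8.** *Let $\Psi$ be a set of at most $k$ consequences of $\mathcal T$ that are $(\rho,\sigma)$-simple. Let $Z$ be a set of at most $w/8$ colors, and let $x\in W$ with $|x|+t\le L$. Then there is an $x'\in[x]$ of length $|x|+t$ such that*

*(a) each $\psi\in\Psi$ with $x'\in F(\psi)$ covers $x'$;*

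*(b) each $\psi\in\Psi$ with $x'\notin F(\psi)$ and $c(\psi)\in Z$ misses $x'$;*

*(c) each consequence $\chi$ of $\mathcal T$ that misses $x$ and has $c(\chi)\in Z$ misses $x'$.*

*Proof.* Call a color *allowed* if it is not in $Z$ and equals $c(\psi)$ for at most $4k/w$ sentences $\psi\in\Psi$. Fewer than $w/4$ colors violate the second condition, so at least $w/2$ colors are allowed.

Obtain $x'$ from $x$ by appending $t$ letters, each chosen uniformly among those that lead to an allowed color. From any word reached in this process, a given continuation of length $d$ has probability at most $(2/w)^d$.

We bound the expected number of pairs $(\psi,y)$ with $\psi\in\Psi$ and $y\prec x'$ such that $F(\psi,y)$ splits $x'$.

- At most $k\rho$ pairs with $y\preceq x$ have $F(\psi,y)\neq\emptyset$. They contribute at most $k\rho\sigma(2/w)^t<1/2$.
- For $1\le d<t$, condition on the prefix $y$ of $x'$ of length $|x'|-d$. Its color is allowed, so $F(\psi,y)\ne\emptyset$ for at most $\lfloor4k/w\rfloor$ sentences $\psi\in\Psi$. Each of these sets splits $x'$ with probability at most $\sigma(2/w)^d$. The total contribution is at most $\frac w8\sum_{d\ge1}(2/w)^d\le 1/2$.

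The expectation is less than 1, so we can fix an $x'$ for which there is no such pair.

If $x'\in F(\psi)$, then $x'\in F(\psi,y)$ for some $y\prec x'$. This set does not split $x'$, which gives (a).

If $x'\notin F(\psi)$, then all sets $F(\psi,y)$ with $y\prec x'$ are disjoint from $[x']$. If also $c(\psi)\in Z$, then $F(\psi,x')=\emptyset$, which gives (b).

Finally, no $y$ with $x\prec y\preceq x'$ has a color in $Z$. Thus $F(\chi,y)=\emptyset$ for these words, which gives (c). ∎

We regard a tree proof as rooted at its sink, with the premises of a vertex as its children. A *piece* $Q$ consists of the vertices of the subtree at some vertex $v$, possibly without the subtree at one vertex $h$ strictly below $v$. We call $v$ the *root* and $h$ the *hole* of $Q$. The following standard separator lemma is proved in the appendix.

**Lemma 9.** *Let $Q$ be a piece and $M\ge2$ an integer. There is a set $S$ of at most $2M+1$ vertices, consisting of the root of $Q$, its hole if there is one, and further vertices of $Q$, with the following property. Every connected component of $Q\setminus S$ is a piece with at most $|Q|/M$ vertices whose hole, if it has one, belongs to $S$.*

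*Proof of Theorem 7.* Unravel the proof into a tree, and put $M=w/32$. We maintain a word $x$ and a piece $Q$ such that

> the label of the root of $Q$ covers $x$, and the label of its hole, if any, misses $x$.

By T1, this holds for $x=\varepsilon$ and the whole tree. Suppose that it holds for $x$ and $Q$, and that $|x|+2t\le L$. Take $S$ from Lemma 9, and let $Z$ be the set of colors $c(\psi)$ of the labels $\psi$ of $S$. We have $|Z|\le|S|\le w/16+1\le w/8\le k$.

First, apply Lemma 8 to the labels of $S$, to $Z$, and to $x$, obtaining a word $x_1$. By (a) and (b), every label of $S$ covers or misses $x_1$. The root of $Q$ covers $x_1$, and the hole misses it by (c). Let $z$ be a lowest vertex of $S$ whose label covers $x_1$. Then $z\in Q$, and all vertices of $S$ strictly below $z$ miss $x_1$. Since $|x_1|<L$, the set $[x_1]$ contains words with different last letters. By T2, $z$ is therefore the conclusion of a proof step.

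Second, apply Lemma 8 to the labels of the premises of $z$, to $Z$, and to $x_1$, obtaining a word $x_2$. The label of $z$ is false in $\mathcal I_{x_2}$. By soundness, so is the label of some premise $u$, and by (a) this label covers $x_2$. By (c), all vertices of $S$ strictly below $z$ miss $x_2$. Hence $u\in Q\setminus S$.

The component $Q'$ of $Q\setminus S$ that contains $u$ is a piece with root $u$. Its hole, if any, is a vertex of $S$ below $z$. Thus the invariant holds for $x_2$ and $Q'$, where $|x_2|=|x|+2t$ and $1\le|Q'|\le|Q|/M$.

This can be repeated $\lambda$ times, so the tree has at least $M^\lambda$ vertices. The second assumption of the theorem gives $k+1\le w^2/32+w/4=32M^2+8M\le M^8$. Since the tree size is at most $(k+1)^d$ for depth $d$, we obtain $d\ge\lambda/8$. ∎

**Corollary 10.** *If $\mathcal T\models\eta$ has an increasing test family, then every $(w^2/64)$-proof for it has tree size at least $(w/32)^\lambda$ and depth at least $\lambda/8$, where one can take*

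1. *$\lambda=\lfloor L/4\rfloor$ if each key determines the length of its instances;*
2. *$\lambda=\lfloor L/(2n+4)\rfloor$ if $L<2^n$.*

*Proof.* Use Lemma 6 and Theorem 7 with $k=w^2/64$ and $\sigma=2$. Take $\rho=1$ and $t=2$ in the first case, and $\rho=2^n$ and $t=n+2$ in the second. ∎

### 4.2 Entailments in $\mathcal{EL}$

We now show that the first bound of Proposition 2 is optimal.

**Theorem 11.** *There is a $\delta>0$ such that, whenever $2\le k\le\delta N$, some $\mathcal{EL}$ theory of size at most $N$ has a consequence with the following properties. It has an ELK proof with at most $N$ vertices, but each of its $k$-proofs has depth at least $\delta N/k$ and tree size at least $k^{\delta N/k}$.*

*Proof.* We use keys $A_{\ell,c}$ of color $c$, for $0\le\ell\le L$ and $c\in\mathbb Z_w$, and concept names $E_1,\dots,E_w$. We write $B$ for $E_w$ and $E_0$ for $\top$. For all $\ell<L$, $c\in\mathbb Z_w$, and $1\le i\le w$, the theory contains
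$$A_{\ell,c}\sqcap E_{i-1}\sqsubseteq\exists r_i.A_{\ell+1,c+i},\tag{1}$$
$$\exists r_i.B\sqsubseteq E_i,\tag{2}$$
$$A_{L,c}\sqsubseteq B.\tag{3}$$
Intuitively, $A_{\ell,c}$ starts a procedure that makes $w$ calls, and $B$ signals that a procedure has returned. The $i$-th call starts only after the previous one has returned. The conclusion is $\eta=A_{0,0}\sqsubseteq B$.

The theory has size $O(Lw^2)$. From $A_{\ell,c}\sqsubseteq E_{i-1}$ and $A_{\ell+1,c+i}\sqsubseteq B$, ELK derives $A_{\ell,c}\sqsubseteq E_i$ in constantly many steps using (1) and (2). Hence $\eta$ has an ELK proof with $O(Lw^2)$ vertices.

Let $\mathcal I_x$ be the state just before the call $x$ starts. Formally, its domain is $\{y\in W\mid y<x\}$, and an element $y$ satisfies

- $A_{\ell,c}$ iff $y$ has length $\ell$ and color $c$;
- $B$ iff $y\not\prec x$, or equivalently, iff all words in $[y]$ are smaller than $x$;
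- $E_i$, for $1\le i<w$, iff $yi$ is an element that satisfies $B$.

This family is increasing. It satisfies T1 because $\varepsilon$ does not satisfy $B$.

Sentence (3) holds in $\mathcal I_x$ because a word of length $L$ is not a proper prefix of $x$. Sentence (2) holds by definition for $i<w$. It holds for $i=w$ because $[yw]$ contains the largest word of $[y]$. If $y$ satisfies the left-hand side of (1), then the immediate $<$-predecessor of $yi$ is smaller than $x$, and so $yi\le x$. Thus (1) can fail at $y$ only if $x=yi$. This gives T2.

If $y$ is an element with $y\not\prec x$, then $[y]$ is contained in the domain. Therefore (1) holds in $\mathcal I_x|y$. The other sentences are universal and so are preserved in substructures. This gives T3. Making the keys empty makes (1) and (3) vacuous and does not affect (2), which gives T4.

Given $k$ and $N$, let $w$ be the least multiple of 64 with $w\ge8\sqrt k$. Then $k\le w^2/64=O(k)$ and $w/32\ge\max\{2,\sqrt k/4\}\ge k^{1/6}$. For small enough $\delta$, we can choose $L\geq 4$ with $L=\Omega(N/k)$ such that the theory and the ELK proof both respect the bound $N$. The keys determine lengths, so Corollary 10 yields depth $\Omega(N/k)$ and tree size $k^{\Omega(N/k)}$. ∎

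### 4.3 Entailments in $\mathcal{ELI}$

With inverse roles, the depth of the recursion can be stored in a binary counter.

**Theorem 12.** *For every fixed $k\ge2$, the worst-case optimal depth of $k$-proofs for $\mathcal{ELI}$ entailments of size at most $N$ is $2^{\Theta(N)}$, and the worst-case optimal tree size is $2^{2^{\Theta(N)}}$. Moreover, for some $\delta>0$, even $\lfloor\delta N\rfloor$-proofs require depth $2^{\Omega(\sqrt N)}$ and tree size $2^{2^{\Omega(\sqrt N)}}$ in the worst case.*

*Proof.* The upper bounds follow from Proposition 2.

For the lower bounds, let $L=2^n-1$. The keys are $A$, of color 0, and $A_c$, of color $c$. As before, $B=E_w$, but $E_0$ is now a concept name. The names $X_j^a$, $H_j^a$, and $Y_j^a$ express that the $j$-th digit of the counter, the carry into position $j$, and the $j$-th digit of the incremented counter, respectively, have value $a$. For $c\in\mathbb Z_w$, $1\le i\le w$, $1\le j\le n$, and $a,b\in\{0,1\}$, the normal theory $\mathcal T_{w,n}$ contains
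$$\begin{gathered}
A\sqsubseteq A_0,\qquad A\sqsubseteq X_j^0,\qquad A_c\sqcap E_{i-1}\sqsubseteq\exists r_i.A_{c+i},\qquad B\sqsubseteq\forall r_i^-.E_i,\\
X_1^a\sqsubseteq H_1^1,\qquad X_j^a\sqcap H_j^b\sqsubseteq Y_j^{a\oplus b},\qquad X_j^a\sqcap H_j^b\sqsubseteq H_{j+1}^{a\cdot b},\\
Y_j^a\sqsubseteq\forall r_i.X_j^a,\qquad H_{n+1}^0\sqsubseteq E_0,\qquad H_{n+1}^1\sqsubseteq B .
\end{gathered}$$
Its size is $O(w^2+wn)$. By downward induction on $\ell\le L$, every instance of some $A_c$ that carries the digits of $\ell$ satisfies $B$. Hence $\mathcal T_{w,n}\models A\sqsubseteq B$.

Define the domain of $\mathcal I_x$ and the extensions of $E_1,\dots,E_w$ as in the proof of Theorem 11. Let $A$ hold only at $\varepsilon$, let $A_c$ hold at the words of color $c$, and let $E_0$ hold at the words of length less than $L$. At a word $y$, interpret the counter names according to the binary addition $|y|+1$.

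All sentences other than $A_c\sqcap E_{i-1}\sqsubseteq\exists r_i.A_{c+i}$ are universal and hold in $\mathcal I_x$. As before, this remaining sentence can fail at $y$ only if $x=yi$. Every sentence that mentions a key has a key on its left-hand side. Thus T1–T4 follow as in Theorem 11, and the family is increasing.

By Corollary 10, every $(w^2/64)$-proof has tree size at least $2^{\lambda_n}$ and depth at least $\lambda_n/8$, where
$$\lambda_n=\lfloor(2^n-1)/(2n+4)\rfloor .$$
For fixed $k$, choose $w$ constant and $n=\Theta(N)$. For the last claim, choose $w=n=\Theta(\sqrt N)$. ∎

### 4.4 Sentences of Bounded Size

The depth bound in Theorem 11 is linear in the size of the theory, whereas ELK only guarantees quadratic depth. We almost close this gap for sentences of polynomial size, which is a standing assumption on derivers in [2].

**Theorem 13.** *For each $k\ge2$ there is a $\delta>0$ such that, for all sufficiently large $N$, some $\mathcal{EL}$ theory of size at most $N$ has a consequence with the following property. For every $s\ge N$, each of its $k$-proofs with labels of size at most $s$ has depth at least $\lfloor\delta N^2/\log s\rfloor$ and tree size at least $2^{\lfloor\delta N^2/\log s\rfloor}$.*

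*Proof.* Fix $w\ge8k$, let $p\ge2$, and put $L=p^2$. We use keys $A_{a,c}$ of color $c$, for $a\in\mathbb Z_p$ and $c\in\mathbb Z_w$, and names $B_j$ for $j\in\mathbb Z_{p+1}$. The theory consists of all sentences
$$A_{a,c}\sqsubseteq\exists r_i.A_{a+1,c+i},\tag{4}$$
$$A_{0,c}\sqsubseteq B_0,\tag{5}$$
$$\exists r_1.B_j\sqcap\dots\sqcap\exists r_w.B_j\sqsubseteq B_{j+1}.\tag{6}$$
It has size $O(pw^2)$, so we can take $p=\Theta(N)$. By induction on $d$, it entails $A_{-d,c}\sqsubseteq B_d$ for all $c$. For $d=p^2$, this gives the conclusion $\eta=A_{0,0}\sqsubseteq B_1$.

*The test family.* The domain of $\mathcal I_x$ consists of all words over $\{1,\dots,w\}$, of any length, that do not have the prefix $x$. The key $A_{a,c}$ holds at the words of color $c$ whose length is $a$ modulo $p$. Elements $y\not\prec x$ satisfy every $B_j$. An element $y\prec x$ satisfies $B_j$ iff there is a multiple $m$ of $p$ with
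$$|y|\le m<p^2\quad\text{and}\quad m-|y|\equiv j\pmod{p+1}.$$

No multiple of $p$ in $[0,p^2)$ is congruent to 1 modulo $p+1$, so T1 holds. Sentences (5) and (6) only need to be checked at elements $y\prec x$. For (5), take $m=|y|$. If $y$ satisfies the left-hand side of (6), then it has all $w$ successors. One of them is a proper prefix of $x$, and its witness $m$ for $B_j$ is a witness for $B_{j+1}$ at $y$. Sentence (4) can fail at $y$ only if $x=yi$. Now T2–T4 follow as before.

*Simplicity.* We claim that every consequence $\psi=C\sqsubseteq D$ of size at most $s$ is $(L+1,s+1)$-simple. Let $F(\psi,y)\ne\emptyset$, and let $u$ be the image of the root under the match with top $y$. Let $V$ be the set of words reached from $u$ by following the paths of $C$ and $D$ from their roots, as far as this is defined. The set $V$ is connected, contains $y$, and has at most $s$ elements. Whether $x\in F(\psi,y)$ depends only on the restriction of $\mathcal I_x$ to $V$.

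Let $z\in W\setminus V$ with $z\not\preceq y$. If $y\not\prec z$, then $[z]$ is disjoint from $F(\psi,y)$ by Lemma 4. If $y\prec z$, then no word of $V$ has the prefix $z$, since $V$ is connected. All $\mathcal I_x$ with $x\in[z]$ agree on the words without the prefix $z$, and hence on $V$. In neither case is $z$ split. So $F(\psi,y)$ splits only elements of $V$ and prefixes of $y$, which proves the claim.

Finally, apply Theorem 7 with $w/8$ in place of $k$. Its second assumption holds because $\lfloor1/2\rfloor=0$, and its third assumption holds for some $t=O(\log s)$. This gives $\lambda=\lfloor p^2/(2t)\rfloor$, as required. ∎

## 5 Complexity Results

The following upper bounds are shown in [2] for *exponential* derivers $\mathfrak D$, whose hypergraphs have at most exponential size, polynomial-size labels and polynomial fan-in, and are accessed through an oracle. The problems $\mathsf{OP}_{\mathsf{unary}}(\mathfrak D,\mathsf{depth})$ and $\mathsf{OP}_{\mathsf{binary}}(\mathfrak D,\mathsf{tree\ size})$ are in PSpace, and $\mathsf{OP}_{\mathsf{binary}}(\mathfrak D,\mathsf{depth})$ is in ExpTime. Matching lower bounds are given there for ELI. Adding rules to ELI could conceivably make these problems easier, by creating good proofs that are easy to find. We show that this does not happen unless the new rules have very large fan-in.

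We say that $\mathfrak D$ *simulates* ELI w.r.t. a measure $\mathfrak m$ if there is a polynomial $\pi$ with the following property. For every ELI proof $\mathcal P$ of $A\sqsubseteq B$ from a normal theory $\mathcal T$, some proof of this entailment that is admissible for $\mathfrak D$ has measure at most $\pi(\mathfrak m(\mathcal P)+|\mathcal T|)$.

**Theorem 14.** *There is a $\delta>0$ such that the following holds for every deriver $\mathfrak D$ over $\mathcal{ELI}$ sentences whose steps have at most $\delta|\mathcal T|$ premises for all sufficiently large $\mathcal T$.*

1. *If $\mathfrak D$ simulates ELI w.r.t. depth, then $\mathsf{OP}_{\mathsf{unary}}(\mathfrak D,\mathsf{depth})$ is PSpace-hard and $\mathsf{OP}_{\mathsf{binary}}(\mathfrak D,\mathsf{depth})$ is ExpTime-hard.*
2. *If $\mathfrak D$ simulates ELI w.r.t. tree size, then $\mathsf{OP}_{\mathsf{binary}}(\mathfrak D,\mathsf{tree\ size})$ is PSpace-hard.*

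*If $\mathfrak D$ is also exponential, these problems are complete for the respective classes.*

*Proof.* PSpace is alternating polynomial time, and ExpTime is alternating polynomial space [6]. Fix an alternating machine of the appropriate kind for a complete problem, and an input. We may assume that all computations halt and that each non-halting configuration has two successors. Let $\tau$ bound the length of computations. It is polynomial for PSpace and exponential for ExpTime.

*The theory.* A configuration is represented by a conjunction of a state name $S_u$, a head position $P_j$, and one name $T_{i,b}$ for the content $b$ of each cell $i$. Let $K_0$ represent the initial configuration.

We use a role name $f_0$, and a role name $f_e$ for each tuple $e=(u,j,a,d)$ of a non-halting state, a cell, a symbol, and $d\in\{1,2\}$. Suppose that the $d$-th move in this situation writes $a'$, enters state $u'$, and moves to cell $j'$. Then the theory $\mathcal S$ contains
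$$\begin{gathered}
S_u\sqcap P_j\sqcap T_{j,a}\sqsubseteq\exists f_e.(S_{u'}\sqcap P_{j'}\sqcap T_{j,a'}),\\
T_{i,b}\sqsubseteq\forall f_e.T_{i,b}\quad(i\ne j),\qquad \mathit{Acc}\sqsubseteq\forall f_e^-.\mathit{Acc}_d .
\end{gathered}$$
It further contains

- $S_u\sqsubseteq\mathit{Acc}$ for accepting states $u$;
- $S_u\sqcap\mathit{Acc}_d\sqsubseteq\mathit{Acc}$ for existential states $u$ and $d\in\{1,2\}$;
- $S_u\sqcap\mathit{Acc}_1\sqcap\mathit{Acc}_2\sqsubseteq\mathit{Acc}$ for universal states $u$;
- $A\sqsubseteq\exists f_0.K_0$ and $\mathit{Acc}\sqsubseteq\forall f_0^-.B$.

Let $m=|\mathcal S|$ and $\mathcal T=\mathcal S\cup\mathcal T_{n,n}$, where $n\ge m$ is a large multiple of 64 to be chosen below. The two parts share only the names $A$ and $B$. We have $\mathcal T\models A\sqsubseteq B$, and $|\mathcal T|\le\gamma n^2$ for an absolute constant $\gamma$. Put $\delta=1/(64\gamma)$.

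*Accepted inputs.* If $K'$ is the successor of a reachable configuration $K$ via $e$, then CR1, CR2, and CR4 derive $K\sqsubseteq\exists f_e.K'$ with tree size $O(m)$. From $K'\sqsubseteq\mathit{Acc}$, rules CR2 and CR3 then give $K\sqsubseteq\mathit{Acc}_d$. By induction over an accepting computation tree, we obtain $K_0\sqsubseteq\mathit{Acc}$, and then $A\sqsubseteq B$.

This ELI proof has depth $O(m+\tau)$ and tree size $O(m2^\tau)$, independently of $n$. Let $g$ be this bound for the measure in question. Taking $\pi$ to be monotone, $\mathfrak D$ admits a proof of measure at most $q:=\pi(g+|\mathcal T|)$.

*Rejected inputs.* Extend each $\mathcal I_x$ from the proof of Theorem 12 by the full computation tree of the machine, rooted at the word $f_0$, with edges given by the roles $f_e$. Each new element satisfies the names of its configuration. It satisfies $\mathit{Acc}$ iff this configuration leads to acceptance, and $\mathit{Acc}_d$ iff its $d$-th successor does.

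Since $f_0$ does not satisfy $\mathit{Acc}$, all sentences of $\mathcal S$ hold in the extended interpretation. They also hold in each substructure $\mathcal I_x|y$ with $y\ne\varepsilon$, and after making the keys empty. No name of $\mathcal T_{n,n}$ holds at a new element, so these elements cause no violations of $\mathcal T_{n,n}$. The added part is the same for all $x$. We have thus obtained an increasing test family for $\mathcal T\models A\sqsubseteq B$.

After discarding repeated premises, which increases neither measure, every admissible proof is an $(n^2/64)$-proof. By Corollary 10, its depth and its tree size are at least $\lambda_n/8$.

*The choice of $n$.* We have $\log q=O(\log g+\log n)$. Hence $q<\lambda_n/8$ for some $n=O(m+\log g)$, and in all three cases this $n$ is polynomial in the length of the input. The input is then accepted iff there is an admissible proof of measure at most $q$. The binary encoding of $q$ has polynomial length. For depth and polynomial $\tau$, the number $q$ is itself polynomial and can be written in unary.

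Completeness follows from the upper bounds of [2] recalled above. ∎

## 6 Conclusion

We have determined how much can be gained in the worst case by replacing the standard calculi with arbitrary sound steps between $\mathcal{ELI}$ concept inclusions. Measured against the number of vertices of a given $\mathcal{EL}$ proof, merging consecutive steps is already optimal, up to a constant factor in the depth and in the exponent of the tree size. For $\mathcal{ELI}$, exponential depth and doubly exponential tree size are unavoidable at constant fan-in. Larger lemmas help in neither case, whereas a lemma language with Boolean connectives removes these lower bounds.

Several questions remain open. For $\mathcal{EL}$ theories of size $N$, constant fan-in, and sentences of unrestricted size, the worst-case optimal depth lies between $\Omega(N)$ and $O(N^2)$. Our results also do not cover proofs that introduce new names by definitions, since such steps are not sound in the sense of Definition 1. Finally, it would be useful to know which lemma languages between $\mathcal{ELI}$ and $\mathcal{ALCI}$ admit small proof trees whose steps remain easy to understand.

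## A Appendix: Additional Proofs

*Proof of Proposition 2.*

**Item 1.** Order the non-leaf vertices topologically and divide them into consecutive groups of at most $\lfloor k/2\rfloor$ vertices, with all but the last group full. The members of a group have at most $k$ premises outside of the group. These are leaves or belong to earlier groups, and together they entail every member of the group. Derive each member directly from them, and delete the vertices that no longer reach the conclusion. The depth is at most the number of groups, which is $O(N/k)$. The tree size is thus at most $(k+1)^{O(N/k)}$.

**Item 2.** Normalize the entailment by introducing a name for every subconcept, with normal sentences that make the name equivalent to the subconcept. The result has size $O(N)$. ELI is complete for it [5] and uses only $2^{O(N)}$ different sentences, so there is a proof with $2^{O(N)}$ vertices. Each application of CR2 can be replaced by $O(N)$ binary steps that first derive $K\sqsubseteq K'$. Finally, substitute the subconcepts for their names. This preserves soundness and turns each leaf into an element of $\mathcal T$ or a tautology. A tautology can be derived without premises.

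**Item 3.** Let $\eta=C\sqsubseteq D$. Without roles, forward chaining yields conjunctions $C=K_0,K_1,\dots,K_m$ with $m\le N$ such that each $K_{i-1}\sqsubseteq K_i$ follows from one element of $\mathcal T$, and $K_m\sqsubseteq D$ is a tautology. Combine these sentences by transitivity along a balanced binary tree.

In $\mathcal{ALCI}$, two inclusions $C_1\sqsubseteq D_1$ and $C_2\sqsubseteq D_2$ are together equivalent to $\top\sqsubseteq(\neg C_1\sqcup D_1)\sqcap(\neg C_2\sqcup D_2)$. A balanced binary tree of such steps produces one sentence that is equivalent to $\mathcal T$, and $\eta$ follows in one more step. ∎

*Proof of Lemma 9.* While more than $|Q|/M$ vertices of $Q$ remain, select a lowest vertex whose subtree contains more than $|Q|/M$ remaining vertices, and delete this subtree. At most $M-1$ vertices are selected. Removing the selected vertices from $Q$ leaves components with at most $|Q|/M$ vertices each.

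Add the root and the hole of $Q$, and let $S$ be the closure of the resulting set under lowest common ancestors. Closing a set of $a$ vertices adds at most $a-1$ vertices, so $|S|\le2M+1$. The components can only become smaller.

Consider a component of $Q\setminus S$. Every vertex outside of it whose parent lies in it belongs to $S$. If there were two such vertices, their lowest common ancestor would lie both in the component and in $S$, which is impossible. So there is at most one such vertex, and the component is a piece with that vertex as its hole. ∎
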